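\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\title{Estimating the Negative Margin:\\ Tight Exponents under the Exponential Time Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Ham}{\mathrm{Ham}}

\begin{document}
\maketitle

\begin{abstract}
When the convex hull of $n$ unit vectors contains the origin, the size of their negative margin is the radius of the largest origin-centered ball of their span that fits in the hull. Ramdas and Pe\~na showed that $4/\epsilon^2$ Perceptron steps estimate the \textit{positive} margin to within $\epsilon$, and asked for an elementary way to estimate the negative one. For fixed $\epsilon$, we do so with $n^{O(1/\epsilon^2)}$ Perceptron runs. We prove that under the Exponential Time Hypothesis (ETH), no deterministic algorithm improves this exponent by more than a constant factor.

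More finely, fix $0<\alpha<\beta<1$ and put $E=\ln(1-\alpha^2/\beta^2)/\ln(1-\alpha^2)$, an iteration bound of the von Neumann--Gilbert algorithm. Radius at most $\alpha$ can be told from radius at least $\beta$ in time $n^{E+2}$, up to factors polynomial in the dimension and bit length. Under Strong ETH, the best possible exponent is $(1+o(1))E$ as $\alpha\uparrow\beta$, for every fixed $\beta$. Under ETH it is at least $cE-1$ for a constant $c>0$, whenever $\beta\le1/4$ and $1-\alpha/\beta$ is below an absolute constant.
\end{abstract}

\section{Introduction}

Let $A$ be a $d\times n$ matrix whose columns $a_1,\dots,a_n$ are unit vectors. By Gordan's theorem, exactly one of the following systems has a solution:
\begin{equation}
A^Tw>\zeros, \tag{P}
\end{equation}
\begin{equation}
Ap=\zeros,\quad p\ge\zeros,\quad p\neq\zeros. \tag{D}
\end{equation}
Elementary algorithms find that solution at a speed governed by the \textit{affine-margin} $\rho_A$ of Ramdas and Pe\~na~\cite{RP}. When $\rho_A>0$, they can also report the margin: the Normalized Perceptron estimates it to within $\epsilon$ in $4/\epsilon^2$ steps \cite[Proposition 6]{RP}. Directly after proving this, Ramdas and Pe\~na leave open the question of elementary algorithms for estimating a negative margin.

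We study this question in the setting of their proposition, with unit columns and additive error. The iteration counts familiar from (P) and (D) turn out to govern estimation as well, but now as \textit{exponents of $n$}. Our main results show that, under standard hypotheses, they cannot be removed from the exponent.

\paragraph{\textbf{Notation}}
Norms are Euclidean, and $[N]=\{1,\dots,N\}$. The span and convex hull of the columns are $\lin(A)$ and $\conv(A)$. Inputs are rational, and $L$ is the largest bit length of an entry. The parameters $\alpha,\beta,\epsilon$ are fixed rationals, and the algorithm may depend on them. Algorithms are deterministic and run on a random access machine.

\subsection{\textbf{The Negative Margin $\rho_A^-$}}

The affine-margin is
\[
\rho_A:=\max_{w\in\lin(A),\ \|w\|=1}\ \min_i\ w^Ta_i,
\]
and $\rho_A^-:=\min\{0,\rho_A\}$. We abbreviate $r(A):=|\rho_A^-|$. Replacing $w$ by $-w$ gives
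\begin{equation}\label{eq:r}
-\rho_A=\min_{w\in\lin(A),\ \|w\|=1}\ \max_i\ w^Ta_i .
\end{equation}
When (D) is feasible, $r(A)$ is the radius of the largest origin-centered ball of $\lin(A)$ inside $\conv(A)$ \cite[Proposition 3]{RP}.

For $0<\alpha<\beta<1$, let $\Gap(\alpha,\beta)$ be the problem of distinguishing $r(A)\le\alpha$ from $r(A)\ge\beta$. Our object of study is its exponent,
\[
\tau(\alpha,\beta):=\inf\big\{\tau\ge0:\ \Gap(\alpha,\beta)\text{ can be solved in time }n^{\tau}\,\poly(d,L)\big\},
\]
where the polynomial may depend on $\alpha,\beta,\tau$.

\paragraph{\textbf{The von Neumann--Gilbert Rate}}
Each step of the von Neumann--Gilbert (VNG) algorithm for (D) multiplies the squared residual by at most $1-r(A)^2$; see \cite{EF} and \cite[Proposition 7]{RP}. At margin $\alpha$, this rate takes the squared residual from $1$ to $1-\alpha^2/\beta^2$ in
\begin{equation}\label{eq:E}
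E(\alpha,\beta):=\frac{\ln(1-\alpha^2/\beta^2)}{\ln(1-\alpha^2)}
\end{equation}
steps, up to rounding. Bernoulli's inequality and $-\ln(1-\alpha^2)\ge\alpha^2$ give
\begin{equation}\label{eq:Ebounds}
\frac1{\beta^2}\ \le\ E(\alpha,\beta)\ \le\ \frac1{\alpha^2}\ln\frac1{1-\alpha/\beta}.
\end{equation}

\paragraph{\textbf{Norm Maximization}}
When $r(A)>0$, its reciprocal is the largest norm of a point in the polytope $\{w\in\lin(A):w^Ta_i\le1\text{ for all }i\}$. Maximizing the norm over a polytope is NP-hard \cite{BGKL,GK}, even within a constant factor \cite{Bri}. For bodies given by an oracle, the best polynomial-time ratio has order $\sqrt{d/\log d}$ \cite{BGKKLS}. The closest work to ours is that of Knauer, K\"onig and Werner~\cite{KKW}. They prove W[1]-hardness with respect to $d$, and give an approximation algorithm that is fixed-parameter tractable in $d$ at fixed accuracy. They also show that its dependence on the accuracy cannot be made polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$.

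These results do not determine $\tau(\alpha,\beta)$. The caps $\{w:w^Ta_i\ge r(A)\}$ cover the unit sphere of $\lin(A)$ when $r(A)>0$, so the usual bound on the measure of a cap \cite{Ball} gives $r(A)^2\le2\ln n/\mathrm{rank}(A)$. Thus for instances of growing rank with polynomially many columns, zero is already a good additive estimate. To be hard at a fixed margin, an instance must have exponentially many columns. To give a tight exponent, it must also cover the sphere almost as economically as possible.

\paragraph{\textbf{The Exponential Time Hypotheses}}
By the sparsification lemma \cite{IPZ}, ETH is equivalent to the existence of $s_0>0$ such that 3-SAT with $m$ \textit{clauses} cannot be decided in time $O(2^{s_0m})$. Strong ETH (SETH) \cite{IP} states that for each $\zeta>0$ there is a $k$ such that $k$-SAT with $m$ \textit{variables} cannot be decided in time $O(2^{(1-\zeta)m})$.

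\subsection{\textbf{Summary of Contributions}}
\begin{itemize}
\item \textbf{Algorithmic}: In Sec.~\ref{sec:alg}, we show that the negative margin is nearly attained in the span of a few columns. This gives a Perceptron-based algorithm showing $\tau\le E+2$, and an additive $\epsilon$-estimate with exponent $\lceil\epsilon^{-2}\rceil+1$. This is the easy direction.

\item \textbf{Geometric}: In Sec.~\ref{sec:geo}, we turn a system of constraints into unit vectors whose negative margin falls on one side or the other of a prescribed value $\beta$. The constraints are placed near one point of the sphere, and an economical covering takes care of the rest.

\item \textbf{Lower bounds}: In Sec.~\ref{sec:seth}, we prove under SETH that $\tau(\alpha,\beta)/E(\alpha,\beta)\to1$ as $\alpha\uparrow\beta$, for each fixed $\beta$. In Sec.~\ref{sec:eth}, we prove under ETH that $\tau\ge cE-1$ whenever $\beta\le1/4$ and $\alpha\ge(1-c_0)\beta$, for constants $c,c_0>0$. Hence under ETH the optimal exponent for additive error $\epsilon$ has order $1/\epsilon^2$ as $\epsilon\to0$. No gap version of either hypothesis is assumed.
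\end{itemize}

\section{From Margins to \textit{Sparse} Directions}\label{sec:alg}

Enumerating sparse combinations of the input is a standard route to approximation schemes; see Barman~\cite{Bar}. The sparsity we need comes from the contraction behind VNG, in the form used for matching pursuit by Mallat and Zhang~\cite{MZ}. For an integer $t\ge1$ and $0<r\le1$, put
\[
\phi_t(r):=\frac{r}{\sqrt{1-(1-r^2)^t}}=\Big(\sum_{j=0}^{t-1}(1-r^2)^j\Big)^{-1/2}.
\]
This function is nondecreasing in $r$, and $\phi_t(\alpha)<\beta$ exactly when $t>E(\alpha,\beta)$. Since $(1-r^2)^t\le1/(1+tr^2)$, we also have
\begin{equation}\label{eq:phi}
\phi_t(r)^2\le r^2+1/t .
\end{equation}

\begin{proposition}\label{prop:sparse}
Assume $r=r(A)>0$. For every unit $w\in\lin(A)$, there is a subspace $V$ spanned by at most $t$ columns such that the projection of $w$ onto $V$ has norm at least $r/\phi_t(r)$.
\end{proposition}
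\begin{proof}
By Eq.~\eqref{eq:r}, for each $y\in\lin(A)$ some column has $a_i^Ty\ge r\|y\|$. For this column, $\|y-(a_i^Ty)a_i\|^2\le(1-r^2)\|y\|^2$. Apply this $t$ times starting from $y=w$, and let $V$ be the span of the columns used. The squared distance from $w$ to $V$ is at most $(1-r^2)^t$.
\end{proof}

On points $z_1,\dots,z_n$, the Normalized Perceptron (NP) keeps a running sum $v$, adds a point minimizing $v^Tz_i$, and returns $v/T$ after $T$ steps. Its output always lies in the convex hull of the points. Suppose that this hull contains the origin and that all $\|z_i\|\le2$. Then the chosen point has $v^Tz_i\le0$, so $\|v\|^2$ grows by at most $4$ per step, and the output has norm at most $2/\sqrt T$.

\begin{theorem}\label{thm:alg}
Fix $0<\alpha<\beta<1$ and an integer $t>E(\alpha,\beta)$. There is a test, running in time $n^{t+1}\poly(d,L)$, that accepts if $r(A)\ge\beta$ and rejects if $r(A)\le\alpha$. It uses only enumeration, Gram--Schmidt orthogonalization and NP. In particular,
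\[
\tau(\alpha,\beta)\le E(\alpha,\beta)+2 .
\]
\end{theorem}
\begin{proof}
Fix a rational $\delta\in(0,1)$ with $(1-\delta)\beta\ge(1+\delta)\phi_t(\alpha)$. In this proof, a \textit{basis} is a rational orthogonal basis with lengths in $[\frac12,1]$. We use two kinds of test vectors.
\begin{enumerate}
\item The vectors of a basis of $\lin(A)$, and their negatives.
\item For each subspace $V$ spanned by at most $t$ columns, all vectors of norm at most $1$ whose coordinates in a basis of $V$ are integer multiples of $\delta/t$.
\end{enumerate}
Each $V$ contributes at most $(4t/\delta+1)^t$ vectors. Rounding coordinates toward zero shows that every unit vector of $V$ is within $\delta$ of one of them.

For each test vector $u$, run NP on the points $a_i-\beta u$ for $T=\lceil256d/(\delta\beta)^2\rceil$ steps. Accept if every output has norm at most $\Delta:=2/\sqrt T$. The running time is as claimed. If $r(A)\ge\beta$, then every $\beta u$ lies in $\conv(A)$, and the test accepts.

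Conversely, suppose that the test accepts. Put $r=-\rho_A$, and let $w$ attain the minimum in Eq.~\eqref{eq:r}. Every $\beta u$ is within $\Delta$ of $\conv(A)$, so
\begin{equation}\label{eq:accept}
\beta\,u^Tw\le r+\Delta\quad\text{for all test vectors }u .
\end{equation}
The first kind gives $r+\Delta\ge\beta/(2\sqrt d)$. As $\Delta\le\delta\beta/(8\sqrt d)$, we get $r=r(A)>0$ and $\Delta\le\delta r/3$. By Proposition~\ref{prop:sparse}, some vector of the second kind has $u^Tw\ge(1-\delta)r/\phi_t(r)$. If $r\le\alpha$, then Eq.~\eqref{eq:accept} gives $(1+\delta)r\le r+\Delta$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:add}
For fixed $0<\epsilon\le1/2$, one can estimate $|\rho_A^-|$ with additive error at most $\epsilon$ in time $n^{\lceil1/\epsilon^2\rceil+1}\poly(d,L)$.
\end{corollary}
\begin{proof}
Run the test with $(\alpha,\beta)=(j\epsilon,(j+1)\epsilon)$ for all $j\ge1$ with $(j+1)\epsilon<1$. The choice $t=\lceil1/\epsilon^2\rceil$ is allowed, since Eq.~\eqref{eq:phi} gives $\phi_t(\alpha)^2\le(j^2+1)\epsilon^2<\beta^2$. Let $j$ be the largest accepted index, or $0$ if there is none. Then $j\epsilon\le r(A)\le(j+2)\epsilon$, and we output $(j+1)\epsilon$.
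\end{proof}

\section{From Constraints to Margins}\label{sec:geo}

Both lower bounds use the same two geometric steps. The first turns constraints into a polytope whose radius detects satisfiability. The second turns that polytope into an instance with a prescribed margin.

We begin with algorithmic forms of classical volume and covering arguments; see \cite{Ball,Rog}. A finite set of unit vectors is an \textit{$\eta$-net} if every unit vector is within $\eta$ of one of them. It is a \textit{$\theta$-cover} if every unit vector has dot-product at least $\theta$ with one of them.

\begin{lemma}\label{lem:nets}
The following sets of unit vectors in $\R^D$ can be constructed deterministically.
\begin{enumerate}
\item For $0<\eta\le1$, an $\eta$-net of size at most $(13/\eta)^D$, in time $(13/\eta)^{O(D)}$.
\item For $0<\omega\le\frac12$ and $D\ge2$, at least $(2\omega)^{-(D-1)}$ vectors at mutual distance at least $\omega$, in time $(13/\omega)^{O(D)}$.
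\item For fixed rationals $0<\theta<\theta'<1$ and large $D$, a $\theta$-cover of size at most $(1-\theta'^2)^{-D/2}$, in time $2^{O(D)}$. Here the constant depends on $\theta,\theta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Normalize the nonzero points of $(\eta/\sqrt D)\mathbb Z^D$ of norm at most $2$. A unit vector is within $\eta/2$ of such a point, and hence within $\eta$ of its normalization. The lattice cubes around these points lie in a ball of radius $3$, whose volume is at most $3^D(2\pi e/D)^{D/2}$. This gives the count.

(2) Greedily choose a maximal $\omega$-separated subset of an $\omega$-net. It is a $2\omega$-net. Balls of radius $2\omega$ around its projection to $\R^{D-1}$ therefore cover the unit ball, and we compare volumes.

(3) Take the net from (1) with $\eta=(\theta'-\theta)/3$. A cap $\{v:u^Tv\ge\theta+2\eta\}$ has normalized measure $p_D=(1-(\theta+2\eta)^2)^{D/2+o(D)}$. By averaging, some such cap contains a fraction $p_D$ of any given subset of the net. The net point nearest its center has dot-product at least $\theta+\eta$ with all of that fraction. Greedy selection thus finds $O(D/p_D)$ net points that cover the net at level $\theta+\eta$, and hence the sphere at level $\theta$.
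\end{proof}

\subsection{A Polytope that Detects Satisfiability}

A \textit{$q$-local system} consists of $K$ cells, a finite alphabet $\Sigma$, and a list of \textit{views} $S\subseteq[K]$. Every view has $K/q$ cells, and every cell lies in the same number of views. Each view has a nonempty set $\mathcal A_S\subseteq\Sigma^S$ of accepted patterns.

The system is \textit{satisfiable} if some $\chi\in\Sigma^K$ has $\chi_S\in\mathcal A_S$ for all views. It is \textit{$\nu$-far}, for $0<\nu\le1$, if every $\chi\in\Sigma^K$ has
\[
\mathbb E_S\ \min_{p\in\mathcal A_S}\Ham(\chi_S,p)\ \ge\ \nu .
\]
Here $S$ is a uniformly random view, and $\Ham$ is the fraction of cells in which two patterns differ. This is the robust soundness of \cite{BGHSV}. We encode symbols by points on a sphere, as is done with points in the plane in \cite{KKW}.

\begin{proposition}\label{prop:poly}
Take a $q$-local system, a number $0<\nu\le1$, and unit vectors $\psi(\varsigma)\in\R^D$, $\varsigma\in\Sigma$, at mutual distance at least $\omega\in(0,1]$. Put $d=KD$ and $\gamma=\nu\omega^2/400$. There is a polytope
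\[
Q=\{x\in\R^d:\ u^Tx\le\lambda_u\text{ for }u\in U\},\qquad\|u\|=1,\qquad\frac1{2\sqrt q}\le\lambda_u\le1,
\]
with at most $(13/\sqrt\gamma)^{d/q}$ inequalities per view, such that:
\begin{enumerate}
\item If $\chi$ satisfies the system, then $Q$ contains the unit vector $K^{-1/2}(\psi(\chi_j))_{j\in[K]}$.
\item If the system is $\nu$-far, then $\|x\|^2\le1-\gamma$ for all $x\in Q$.
\end{enumerate}
Each $\lambda_u$ is computed by one pass through the accepted patterns of a single view.
\end{proposition}
\begin{proof}
Put $\eta=\sqrt\gamma\le1/20$. Write $x=(x_1,\dots,x_K)$ with $x_j\in\R^D$, and let $y_S=\sqrt q\,(x_j)_{j\in S}$. Each cell lies in a fraction $1/q$ of the views, so $\mathbb E_S\|y_S\|^2=\|x\|^2$. For $p\in\Sigma^S$, define the unit vector $\Psi(p)=\sqrt{q/K}\,(\psi(p_j))_{j\in S}$. For every view, and every $u$ in an $\eta$-net in $\R^{d/q}$, impose
\begin{equation}\label{eq:facet}
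u^Ty_S\le\max\Big\{\tfrac12,\ \max_{p\in\mathcal A_S}u^T\Psi(p)\Big\}.
\end{equation}
After division by $\sqrt q$, these inequalities have the stated form, and (1) is immediate.

For (2), let $x\in Q$, fix a view, and write $y=y_S$. Some net point has $u^Ty\ge(1-\eta^2/2)\|y\|$. Hence $\|y\|^2\le1+2\eta^2$, and $\Delta_S:=1+3\eta^2-\|y\|^2$ is at least $\eta^2$. We claim that
\begin{equation}\label{eq:near}
\min_{p\in\mathcal A_S}\|y-\Psi(p)\|^2\le20\Delta_S .
\end{equation}
If $\Delta_S\ge\frac14$, this follows from $(\|y\|+1)^2\le5$. Otherwise $\|y\|\ge1-\Delta_S$, so $u^Ty\ge1-\frac32\Delta_S>\frac12$. By Eq.~\eqref{eq:facet}, some accepted $p$ has $u^T\Psi(p)\ge1-\frac32\Delta_S$. Then $\|u-\Psi(p)\|^2\le3\Delta_S$ and $\|u-y\|^2\le2\eta^2+3\Delta_S\le5\Delta_S$, which proves Eq.~\eqref{eq:near}.

Choose $\chi_j$ so that $\psi(\chi_j)$ is nearest to $\sqrt Kx_j$. Every other encoded symbol is at distance at least $\omega/2$ from $\sqrt Kx_j$. Therefore $\|y_S-\Psi(p)\|^2\ge\frac{\omega^2}4\Ham(\chi_S,p)$ for every $p$. Averaging Eq.~\eqref{eq:near} over views gives
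\[
100\eta^2=\frac{\nu\omega^2}{4}\le20\,\mathbb E_S\Delta_S=20\big(1+3\eta^2-\|x\|^2\big),
\]
and so $\|x\|^2\le1-2\eta^2\le1-\gamma$.
\end{proof}

\subsection{Raising the Margin}

The polar of $Q$ may have far too small a margin for its number of vertices. To repair this, we place a shrunken copy of $Q$ just below the north pole of a sphere, and tilt its facets until they all touch the same ball around the origin. A fixed covering handles the directions away from the pole. In the next statement, it matters that small $\beta$ enters only through ratios, so nothing is lost when $\beta,\mu,\Lambda$ and $\theta-\beta$ tend to zero together.

\begin{proposition}\label{prop:raise}
Let $0<\beta<\theta<1$, $\Lambda>0$ and $\mu,\gamma\in(0,1]$. Let $W$ be a $\theta$-cover in $\R^{d+1}$, and let $Q=\{x\in\R^d:u^Tx\le\lambda_u,\ u\in U\}$ have unit normals and $\lambda_u\in[\mu,1]$. Take
\[
M\ge\max\Big\{\frac1{1-\beta},\ \frac{2\beta}{\mu\sqrt{1-\beta}},\ \frac\Lambda\beta,\ \frac{2\beta+\Lambda}{\theta-\beta}\Big\},\qquad\xi:=\frac{\gamma}{800M^6}.
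\]
There is a matrix $A$ with $|U|+O(M^3|W|)$ rational unit columns in $\R^{d+2}$ such that $r(A)\ge\frac34\beta$ and:
\begin{enumerate}
\item If $Q$ contains a unit vector $x_*$ with $u^T(x_*,0)\le\Lambda$ for all $u\in W$, then $r(A)\le(1-\xi)\beta$.
\item If $\|x\|^2\le1-\gamma$ for all $x\in Q$, then $r(A)\ge\beta$.
\end{enumerate}
For fixed parameters, each column has bit length $\poly(d)$ and is computed in time $\poly(d)$.
\end{proposition}
\begin{proof}
Set
\[
\kappa=\frac1{10M^3},\quad\sigma=\sqrt{1-\kappa^2},\quad\beta_-=(1-2\xi)\beta,\quad\beta_+=(1+\xi)\beta,
\]
\[
z_0=\beta_--\kappa\Lambda,\qquad z_1=\beta_-/\sigma,\qquad J=\lceil1/\kappa\rceil .
\]
Then $8\xi=\gamma\kappa^2$ and $0<z_0<\beta$. Also $z_1\le\frac43\beta$ and $z_1\le\beta+2\kappa^2\le\frac{1+\beta}2$. Consequently
\begin{equation}\label{eq:G}
G:=\frac{z_1}{\sqrt{1-z_1^2}}\le\frac{2\beta}{\sqrt{1-\beta}}\le\mu M .
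\end{equation}
For a unit $u\in\R^{d+1}$ and $|z|<1$, let $c(u,z)=(\sqrt{1-z^2}\,u,\ z)$. We first use the following real unit columns.
\begin{enumerate}
\item[(a)] For $u\in U$, the column $c((u,0),z_u)$, where $z_u\in(-1,z_1]$ satisfies
\begin{equation}\label{eq:tilt}
\sqrt{1-z_u^2}\;\kappa\lambda_u+z_u\sigma=\beta_- .
\end{equation}
Explicitly, $\arcsin z_u=\arcsin\big(\beta_-/\sqrt{\sigma^2+\kappa^2\lambda_u^2}\big)-\arctan(\kappa\lambda_u/\sigma)$.
\item[(b)] The two columns $c((\zeros,\pm1),z_1)$.
\item[(c)] The columns $c(u,jz_0/J)$, for $u\in W$ and integers $|j|\le J$.
\item[(d)] The south pole $(\zeros,0,-1)$.
\end{enumerate}
Let $F(v)$ be the largest dot-product of $v$ with these columns.

\medskip\noindent
\textbf{A bound in every direction.} Let $v=(v',s)\in\R^{d+1}\times\R$ be a unit vector. Choose $u\in W$ with $u^Tv'\ge\theta\|v'\|$, and round $z_0s$ toward zero to a multiple $z$ of $z_0/J$. Then $\sqrt{1-z^2}\ge\|v'\|$ and $zs\ge z_0s^2-\kappa\beta$. The column $c(u,z)$ gives
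\begin{equation}\label{eq:coarse}
F(v)\ \ge\ \theta(1-s^2)+z_0s^2-\kappa\beta\ \ge\ z_0-\kappa\beta+(\theta-\beta)(1-s^2).
\end{equation}
In particular, $F(v)\ge(1-2\xi-\kappa M-\kappa)\beta\ge(\frac34+\xi)\beta$.

\medskip\noindent
\textbf{Case (1).} Take the unit vector $v=(\kappa x_*,0,\sigma)$. Its dot-product is at most $\beta_-$ with columns (a), by Eq.~\eqref{eq:tilt}. It equals $\beta_-$ for (b), is at most $\kappa\Lambda+z_0=\beta_-$ for (c), and is negative for (d). So $F(v)\le\beta_-$.

\medskip\noindent
\textbf{Case (2).} Suppose that a unit vector $v=(v',s)$ has $F(v)<\beta_+$. By Eq.~\eqref{eq:coarse},
\[
1-s^2<\frac{3\xi\beta+\kappa\Lambda+\kappa\beta}{\theta-\beta}\le\kappa M=\frac1{10M^2}.
\]
Thus $|s|>1-1/(10M^2)\ge\beta_+$, where we used $1-\beta\ge1/M$. Column (d) now forces $s>0$. Write
\[
w:=\frac{\beta_-}{\beta_+}\,v=(x,y,\sigma-h)\in\R^d\times\R\times\R .
\]
Then $F(w)\le\beta_-$, $\|w\|\ge1-3\xi$, and $h\le3\xi+1/(10M^2)\le1/(3M^2)$. Columns (b) give $|y|\le Gh$, so $h\ge0$ and $|y|\le Mh$. Columns (a), with Eq.~\eqref{eq:tilt} and Eq.~\eqref{eq:G}, give
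\[
u^Tx\ \le\ \kappa\lambda_u+\frac{z_u}{\sqrt{1-z_u^2}}\,h\ \le\ \kappa\lambda_u+Gh\ \le\ (\kappa+Mh)\lambda_u\qquad(u\in U).
\]
So $x\in(\kappa+Mh)Q$, and therefore
\begin{align*}
\|w\|^2&\le(1-\gamma)(\kappa+Mh)^2+M^2h^2+(\sigma-h)^2\\
&\le1-\gamma\kappa^2+h\,(2\kappa M+3M^2h-2\sigma)\ \le\ 1-8\xi .
\end{align*}
This contradicts $\|w\|^2\ge1-6\xi$. Hence $F\ge\beta_+$ on the unit sphere.

\medskip\noindent
\textbf{Rounding.} Replace each column by a rational unit vector within distance $\xi\beta$. This is done by rounding its stereographic coordinates, projecting from the farther pole. On the unit sphere, $F$ changes by at most $\xi\beta$, and so remains at least $\frac34\beta$. The rounded columns therefore span $\R^{d+2}$, and $r(A)$ is the minimum of the new $F$ on the unit sphere. Both conclusions follow.
\end{proof}

\section{The Sharp Exponent at a Fixed Margin}\label{sec:seth}

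Two counts determine the exponent. Each dimension can store about $\frac12\log_2(1/\xi)$ bits at relative accuracy $\xi$. Each dimension also multiplies the size of a cover by about $(1-\beta^2)^{-1/2}$. The constructions above lose only lower-order terms in both counts.

\begin{theorem}\label{thm:seth}
Assume SETH. For every fixed $\beta\in(0,1)$,
\[
\lim_{\alpha\uparrow\beta}\frac{\tau(\alpha,\beta)}{E(\alpha,\beta)}=1 .
\]
Equivalently, $\tau(\beta-\epsilon,\beta)=(1+o(1))\,\ln\epsilon/\ln(1-\beta^2)$ as $\epsilon\to0$. The lower bound holds even for inputs promised to have $r(A)\ge\frac34\beta$.
\end{theorem}
\begin{proof}
Since $E(\alpha,\beta)\to\infty$, Theorem~\ref{thm:alg} gives the upper bound. Suppose that for some $\zeta\in(0,1)$, we have $\tau(\alpha,\beta)<(1-\zeta)E(\alpha,\beta)$ for values of $\alpha$ arbitrarily close to $\beta$. Put $B=-\log_2(1-\beta^2)$. Fix rationals $\beta<\theta<\theta'<1$ with $-\log_2(1-\theta'^2)\le(1+\zeta/2)B$. We will decide $k$-SAT in time $O(2^{(1-\zeta/3)m})$ for every $k$.

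\medskip\noindent
\textbf{The instance.} Fix $k$ and a large integer $\ell$, to be chosen below. Put $q=\ell^2$ and $K=kq$. Given a formula, pad its number $m$ of variables to a multiple of $K\ell$, and split the variables into $K$ equal blocks. The cells are the blocks, with alphabet $\{0,1\}^{m/K}$. The views are all $k$-element sets of cells. A view accepts the assignments that satisfy all clauses whose variables it contains.

If some view accepts nothing, the formula is unsatisfiable and we stop. Otherwise we have a $q$-local system, which is satisfiable if the formula is. Every clause lies in a view, so an unsatisfiable formula gives a $\nu$-far system with $\nu=K^{-k}\le1/\big(k\binom Kk\big)$.

Encode the alphabet by Lemma~\ref{lem:nets}(2), with $\omega=2^{-\ell-1}$ and $D=m/(K\ell)+1$. Proposition~\ref{prop:poly} gives a polytope with
\[
d=\frac m\ell+K,\qquad\mu=\frac1{2\ell},\qquad\gamma=\frac{4^{-\ell}}{1600\,K^k},\qquad|U|\le\binom Kk\,2^{2d/\ell},
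\]
where the last bound holds for large $\ell$. Apply Proposition~\ref{prop:raise} with $\Lambda=1$ and the $\theta$-cover of Lemma~\ref{lem:nets}(3). We can take $M$ to be a constant multiple of $\ell$, so the relative gap is
\[
\xi_\ell=2^{-(2+o(1))\ell}\qquad(\ell\to\infty).
\]
For large $\ell$, the bound on $|U|$ grows more slowly with $d$ than the bound on $|W|$. Hence
\begin{equation}\label{eq:n}
\log_2n\le(1+\zeta/2)\,\frac{Bm}{2\ell}+O(1)\qquad(m\to\infty).
\end{equation}
The construction takes time $2^{O(m/\ell)}\poly(m)$, where the constant in the exponent does not depend on $\ell$. Also $d$ and $L$ are polynomial in $m$. A satisfiable formula gives $r(A)\le(1-\xi_\ell)\beta$, and an unsatisfiable one gives $r(A)\ge\beta$.

\medskip\noindent
\textbf{The running time.} Given $\alpha$ close to $\beta$, let $\ell$ be the largest integer with $\xi_\ell\ge1-\alpha/\beta$. Then solving $\Gap(\alpha,\beta)$ decides the formula. As $\alpha\uparrow\beta$, we have $\ell\to\infty$ and $E(\alpha,\beta)=(1+o(1))\,2\ell/B$.

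Since $(1-\zeta)(1+\zeta/2)<1-\zeta/2$, we can choose one of the assumed values of $\alpha$ so close to $\beta$ that Eq.~\eqref{eq:n} gives
\[
n^{(1-\zeta)E(\alpha,\beta)}\,\poly(m)=O(2^{(1-\zeta/3)m}),
\]
and the construction also fits within this time. As $\zeta$ does not depend on $k$, this contradicts SETH.
\end{proof}

\section{Lower Bounds with Small Margins}\label{sec:eth}

Corollary~\ref{cor:add} spends the most time on margins of order $\epsilon$. To match it, we need the relative gap to stay constant as $\beta\to0$. The previous system cannot provide this, because its $\nu$ shrinks with the relative size of the views. We need $\nu$ to be independent of $q$, while the total length stays linear in the size of the formula.

\subsection{A Robust System of Linear Size}

Probabilistically checkable proofs of linear length and sublinear query complexity were built from tensor products of algebraic geometry codes by Ben-Sasson, Kaplan, Kopparty, Meir and Stichtenoth~\cite{BKKMS}; see also Meir~\cite{Meir}. We need a robust and uniform version, but we can afford large views and slow verification. This allows a short proof from known ideas. Encoding the coefficients of the constraints is a standard device, used for instance in \cite{GLRSW}. The consistency argument for planes follows Raz and Safra~\cite{RS}, Ben-Sasson and Sudan~\cite{BS}, and Viderman~\cite{Vid}.

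Let $\F=\F_{256}$. We use the following theorem of Garcia and Stichtenoth~\cite{GS}: for each power $H$ of $16$, there is a function field over $\F$ of genus at most $H$ with at least $15H$ rational places.

\begin{lemma}\label{lem:code}
Let $H$ be a power of $16$, and let $14H\le N<15H$. There is a linear code $C\subseteq\F^N$ such that restriction to the first $H$ coordinates is a bijection onto $\F^H$, and the span $C'$ of all coordinatewise products of one, two or three codewords has minimum distance at least $N/3$. It can be found in time $2^{O(H^2)}$.
\end{lemma}
\begin{proof}
Take distinct rational places $P_0,\dots,P_N$. Consider the functions whose only pole is at $P_0$, of order at most $3H-1$. By Riemann--Roch, their evaluations at $P_1,\dots,P_H$ fill $\F^H$, because $(3H-1)-H$ is at least twice the genus minus one. Choose a subspace that maps bijectively, and let $C$ consist of its evaluations at $P_1,\dots,P_N$. A nonzero word of $C'$ comes from a function with pole order below $9H$, so its weight is at least $N-9H\ge N/3$. Exhaustive search over generator matrices finds such a code within the stated time.
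\end{proof}

\begin{proposition}\label{prop:robust}
Fix integers $q,\ell\ge1$. For all large $m$, a 3-CNF formula with $m$ clauses can be turned into a $q$-local system with $3q$ views, $K=\Theta(m/\ell)$ cells and an alphabet of size $2^{80\ell}$. The system is satisfiable if the formula is, and is $\frac1{700}$-far otherwise. All accepted patterns can be listed in time $2^{O(m/q)}$. The implied constants are absolute.
\end{proposition}
\begin{proof}
Let $H$ be the least power of $16$ with $H\lfloor H^2/3\rfloor\ge m$, so $H^3=\Theta(m)$. A \textit{plane of direction} $1$, $2$ or $3$ in a cube is obtained by fixing that coordinate.

\medskip\noindent
\textbf{Step 1: equations within planes.} Repeat literals so that every clause has three. Place the $3m$ literal occurrences at distinct points of $[H]^3$, with each clause inside a plane of direction $1$. Let $\pi$ be a permutation of $[H]^3$ that cycles through the occurrences of each variable and fixes the unused points.

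We can write $\pi=\pi_1\pi_2\pi_3$, where $\pi_1,\pi_3$ preserve the first coordinate and $\pi_2$ preserves the other two. To see this, form the bipartite multigraph with one edge for each point $e$, joining the first coordinate of $e$ to that of $\pi e$. It is $H^2$-regular, so by K\H{o}nig's theorem it has a proper edge coloring with color set $[H]^2$. Route each $e$ through the line in direction $1$ named by its color.

Introduce four arrays $X^0,\dots,X^3:[H]^3\to\F$, with the equations
\[
X^1(e)=X^0(\pi_1e),\qquad X^2(e)=X^1(\pi_2e),\qquad X^0(e)=X^2(\pi_3e).
\]
These force $X^0$ to be constant on the occurrences of each variable. Put $f_e=X^0(e)-1$ for a positive occurrence $e$, and $f_e=X^0(e)$ for a negative one. For a clause placed at $e,e',e''$, add
\[
X^3(e)=f_ef_{e'},\qquad X^3(e)f_{e''}=0 .
\]
A satisfying assignment gives a solution. Conversely, a solution gives a satisfying assignment, by declaring a variable true when its value is $1$.

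Every equation has degree at most two. Assign the equations involving $\pi_2$ to planes of direction $2$, and the others to planes of direction $1$, so that each involves only entries of its own plane. Each plane receives at most $3H^2$ equations.

\medskip\noindent
\textbf{Step 2: encoding.} Choose a multiple $N$ of $q\ell$ with $14H\le N<15H$, and take $C,C'$ from Lemma~\ref{lem:code}. Let $C_0$ consist of the words of $C'$ that vanish on $[H]$. Extend the four arrays to $X\in(C\otimes C\otimes C)^4$. For any array on $[N]^3$, a subscript $i$ will denote its restriction to $\{i\}\times[H]^2$.

After padding with trivial equations, write the equations of the $i$th plane of direction $1$ as $R_i(X_i)=0$, where $R_i:(\F^4)^{[H]^2}\to(\F^3)^{[H]^2}$ has degree at most two. Each coefficient of $R_i$ is a function of $i\in[H]$. Extend it to a word of $C$, which defines $R_i$ for all $i\in[N]$. For \textit{every} $X\in(C\otimes C\otimes C)^4$, each component of
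\[
i\longmapsto R_i(X_i)
\]
is then a word of $C'$. All these words lie in $C_0$ exactly when the equations of direction $1$ hold. In that case, encoding in the other two directions gives $Y\in(C_0\otimes C\otimes C)^3$ with
\begin{equation}\label{eq:Y}
Y_i=R_i(X_i)
\end{equation}
for all $i\in[N]$. The equations of direction $2$ give $Z\in(C\otimes C_0\otimes C)^3$ in the same way. Together, $(X,Y,Z)$ is an array $[N]^3\to\F^{10}$.

Call a pattern on a plane of $[N]^3$ \textit{valid} if each of its ten components lies in the corresponding two-fold tensor code. For the $i$th plane of direction $1$, also require Eq.~\eqref{eq:Y}; for direction $2$, require its analogue for $Z$. Valid patterns exist on every plane. A satisfiable formula gives an array that is valid on all planes.

\medskip\noindent
\textbf{Step 3: soundness.} Suppose that $\chi:[N]^3\to\F^{10}$ and valid patterns $p_P$, one for each of the $3N$ planes $P$, satisfy
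\[
\nu:=\mathbb E_P\,\Ham(\chi_P,p_P)<\tfrac1{700}.
\]
We show that the formula is satisfiable. Say that two nonparallel planes \textit{conflict} if their patterns differ on their common line. They then differ in at least $N/3$ points, and at each of these points one of the patterns differs from $\chi$. There are $3\nu N^3$ pairs of a plane and a point where its pattern differs from $\chi$, and each serves at most two conflicts. So there are at most $18\nu N^2$ conflicts.

If $P$ and $P'$ conflict, then the third plane through any point of disagreement conflicts with one of them. Thus $P$ or $P'$ has at least $N/6$ conflicts. Delete all planes with at least $N/6$ conflicts. This removes at most $216\nu N<N/3$ planes, and leaves no conflict.

Let $I_1,I_2,I_3$ index the remaining planes. Restriction to each $I_j$ is injective on $C'$, and hence on $C$ and $C_0$. The remaining patterns define a common array on $I_1\times I_2\times I_3$. In each of its ten components, every axis-parallel line is a restricted codeword of the appropriate code. Each component therefore lies in the tensor product of the restricted codes, and extends uniquely to the full tensor code. Call the extension $(X,Y,Z)$. By injectivity again, it equals $p_P$ on the whole of each remaining plane $P$.

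Consequently Eq.~\eqref{eq:Y} holds for $i\in I_1$. Each component of either side is a word of $C'$ as $i$ varies, so the equation holds for all $i$. Since $Y_i=0$ for $i\in[H]$, the array $X$ satisfies the equations of direction $1$. The same argument applies to direction $2$, and the formula is satisfiable.

\medskip\noindent
\textbf{Step 4: cells and views.} Group $\ell$ consecutive points along the third axis into one cell. This gives $K=N^3/\ell$ cells over the alphabet $\F^{10\ell}$. In each direction, cut the cube into $q$ slabs of $N/q$ consecutive planes. These $3q$ slabs are the views, and each cell lies in three of them because $q\ell$ divides $N$. A slab accepts a pattern if all its planes are valid.

Grouping points cannot decrease the fraction of disagreements. So by Step 3, an unsatisfiable formula gives a $\frac1{700}$-far system. Each slab has $2^{80N^3/q}=2^{O(m/q)}$ patterns to examine, and finding the code takes time $2^{O(m^{2/3})}$.
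\end{proof}

\subsection{The Exponent under ETH}

\begin{theorem}\label{thm:eth}
Assume ETH. There are constants $c,c_0>0$ such that, whenever $0<\beta\le\frac14$ and $(1-c_0)\beta\le\alpha<\beta$,
\[
c\,E(\alpha,\beta)-1\ \le\ \tau(\alpha,\beta)\ \le\ E(\alpha,\beta)+2 .
\]
Here $c_0$ is absolute, and $c$ depends only on the constant $s_0$ in ETH. The lower bound holds even for inputs promised to have $r(A)\ge\frac34\beta$.
\end{theorem}
\begin{proof}
Only the lower bound remains. Fix an integer $\ell\ge1$, and put $q=\lceil\ell/\beta^2\rceil$. Below, all implied constants are absolute, and $m$ is large in terms of $\ell$ and $\beta$.

Apply Proposition~\ref{prop:robust} to a 3-CNF formula with $m$ clauses. Encode the alphabet by the vertices of a regular polygon on the unit circle, so that $D=2$ and we can take $\omega=2^{-80\ell}$. Proposition~\ref{prop:poly} gives a polytope with
\[
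d=\Theta(m/\ell),\qquad\gamma=2^{-O(\ell)},\qquad\mu=\frac1{2\sqrt q},\qquad|U|\le3q\cdot2^{O(\ell d/q)}=2^{O(\beta^2d)} .
\]
For a satisfiable formula, the unit vector $x_*$ that it supplies has all coordinates at most $\sqrt{2/d}$ in absolute value.

Next we need a cover whose dot-products with $x_*$ are small. Put $g=\lfloor1/(16\beta^2)\rfloor\ge1/(32\beta^2)$. Split the $d+1$ coordinates into $g$ nonempty groups of size at most $2d/g$. Let $W$ be the union of $1$-nets of the unit spheres of these groups. A unit vector has norm at least $1/\sqrt g$ on some group, and a $1$-net is a $\frac12$-cover. Hence $W$ is a $\theta$-cover for $\theta=2\beta$, and
\[
|W|\le g\cdot13^{2d/g}=2^{O(\beta^2d)} .
\]
Each $u\in W$ is supported on one group, so $u^T(x_*,0)\le2/\sqrt g\le12\beta$.

Proposition~\ref{prop:raise} now applies with $\Lambda=12\beta$ and $M=14\sqrt\ell$. Its relative gap satisfies $\xi\ge2^{-C_1\ell}$ for an absolute integer $C_1\ge1$, \textit{independently of $\beta$}. Both the number of columns and the time to construct them are at most $2^{C_2\beta^2m/\ell}$, for an absolute constant $C_2$. Again $d$ and $L$ are polynomial in $m$.

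Set $c_0=2^{-C_1}$. Given $\alpha$ as in the statement, choose
\[
\ell=\Big\lfloor\frac1{C_1}\log_2\frac1{1-\alpha/\beta}\Big\rfloor\ge1 .
\]
Then $(1-\xi)\beta\le\alpha$, so solving $\Gap(\alpha,\beta)$ decides the formula. For every $\tau'>\tau(\alpha,\beta)$, this takes time $2^{C_2(\tau'+1)\beta^2m/\ell}\poly(m)$. ETH therefore forces
\[
\tau(\alpha,\beta)+1\ge\frac{s_0\,\ell}{C_2\,\beta^2}.
\]
Finally, $\alpha\ge\beta/2$ and Eq.~\eqref{eq:Ebounds} give $E(\alpha,\beta)\le8C_1\ell/\beta^2$. We may take $c=s_0/(8C_1C_2)$.
\end{proof}

\begin{corollary}\label{cor:lower}
Assume ETH. There is a constant $c'>0$ such that, for every sufficiently small fixed $\epsilon$, no algorithm estimates $|\rho_A^-|$ with additive error $\epsilon$ in time $n^{c'/\epsilon^2}\poly(d,L)$. This holds even for inputs promised to have $|\rho_A^-|\ge\epsilon$.
\end{corollary}
\begin{proof}
Such an estimate solves $\Gap(\alpha,\beta)$ for $\beta=3\epsilon/c_0$ and $\alpha=\beta-3\epsilon$. By Theorem~\ref{thm:eth} and Eq.~\eqref{eq:Ebounds}, its exponent is at least $c\,c_0^2/(9\epsilon^2)-1$.
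\end{proof}

\section{Discussion}

\subsection{Solving (D) versus Measuring Its Margin}

All our hard instances have $r(A)\ge\frac34\beta$. On them, VNG finds an $\epsilon$-certificate for (D) in $O(\beta^{-2}\log(1/\epsilon))$ passes through the columns. The difficulty thus comes neither from poor conditioning nor from the instability of $\rho_A^-$ under changes of rank that is discussed in \cite{RP}. Corollary~\ref{cor:lower} shows that, under ETH, no estimator runs in time
\[
f\big(\epsilon^{-1},|\rho_A^-|^{-1}\big)\,(ndL)^{O(1)}
\]
for any nondecreasing $f$. In particular, there is no counterpart of \cite[Proposition 6]{RP} whose number of polynomial-time steps is bounded in terms of the accuracy and a lower bound on $|\rho_A^-|$ alone.

Our reductions are deterministic, so the lower bounds extend to bounded-error randomized algorithms under the randomized versions of the two hypotheses.

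\subsection{Summary}

For fixed $\epsilon$, the Perceptron estimates the negative margin in polynomial time, once it is run in every sparse test direction. Under ETH, the resulting exponent $\lceil\epsilon^{-2}\rceil+1$ has the right order. Under SETH, at a fixed margin and as the accuracy improves, the exponent given by the VNG rate also has the right leading constant.

Two questions are not settled here. We do not know the optimal constant in front of $1/\epsilon^2$ for additive estimation. Our lower bounds also need $\alpha/\beta$ close to $1$, and they do not determine $\tau(\alpha,\beta)$ when the two thresholds are far apart.

\end{document}
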